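# Dynamic Regret with the Best Predictor Chosen Round by Round

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex and smooth losses, the known best-of-both-worlds bound on dynamic regret is $O(\sqrt{(1+P_T+\min\{V_T,F_T\})(1+P_T)})$. Here $P_T$ is the path-length of the comparators, $V_T$ is the gradient variation, and $F_T$ is the comparators' cumulative loss. The bound takes a minimum of two sums. We ask whether it can take a *sum of minima*, so that each round is charged to whichever prediction of its gradient turned out better. This is impossible for general predictions, but we show that it is possible for past gradients. Let $Q_T^k$ be the total squared distance from each gradient to the convex hull of zero and the $k$ preceding gradients. For $k=1$, an efficient algorithm replaces $\min\{V_T,F_T\}$ by $Q_T^1$, which can be polynomially smaller. For every fixed $k$, a second algorithm does the same with $Q_T^k$, up to logarithmic factors. This includes sequences on which $Q_T^k$ is constant while every predictor has linear error. We also determine the price of the window. For linear losses the minimax rate is $\min\{4^k\sqrt{Q_T^k(1+P_T)}+2^k(1+P_T),\ \sqrt{T(1+P_T)}\}$, up to factors polynomial in $k$ and $\log T$.

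## 1 Introduction

In online convex optimization, a learner picks $x_t$ in a convex set $\mathcal X$ and then pays $f_t(x_t)$ for a convex function $f_t$ chosen by the environment. When the environment changes over time, the usual yardstick is the *dynamic regret* (Zinkevich, 2003),
$$\text{D-Regret}_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).$$
It should be small for all comparators $u_1,\dots,u_T\in\mathcal X$ at once. In terms of the path-length $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$, the minimax rate is $\sqrt{T(1+P_T)}$ (Zhang et al., 2018).

For $L$-smooth non-negative losses, Zhao et al. (2020) replaced $T$ by $1+P_T+\min\{V_T,F_T\}$, where
$$V_T=\sum_{t=2}^T\nu_t,\qquad \nu_t=\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2,\qquad F_T=\sum_{t=1}^Tf_t(u_t).$$
The two quantities correspond to two predictions of the next gradient: the previous gradient, and zero. Their algorithm Sword$_{\rm best}$ learns which prediction is better over the whole horizon.

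A sequence can, however, be easy in every round without being easy for the same reason throughout. Losses may build up slowly and then vanish. Several slowly drifting streams may be interleaved, so that each loss resembles a recent one but nobody knows in advance which. This leads us to ask: *can the prediction be chosen in hindsight, separately in every round?*

**Our results.** It can. Put $f_t\equiv0$ for $t\le0$. For a window length $k$, define the *hull variation*
$$Q_T^k=\sum_{t=1}^Tq_t(u_t),\qquad q_t(x)=\operatorname{dist}^2\Big(\nabla f_t(x),\ \operatorname{conv}\{0,\nabla f_{t-1}(x),\dots,\nabla f_{t-k}(x)\}\Big).\tag{1}$$
A non-negative $L$-smooth function on $\mathbb R^d$ satisfies $\|\nabla f\|^2\le2Lf$. So for such losses, with gradient norms at most one on $\mathcal X$,
$$Q_T^k\le Q_T^1\le1+\sum_{t=2}^T\min\{\nu_t,\,2Lf_t(u_t)\}\le1+\min\{V_T,\,2LF_T\}.\tag{2}$$
We prove the following. Both algorithms use one gradient per round and know neither $P_T$ nor $Q_T^k$.

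- For $k=1$, dynamic regret $O(\sqrt{(1+P_T)Q_T^1}+(1+L)(1+P_T))$ is attainable efficiently (Theorem 3).
- For every fixed $k$, the same bound holds with $Q_T^k$, up to logarithmic factors. The coefficient of the leading term is $4^k\operatorname{poly}(k)\log^2T$ (Theorem 4).
- The base $4$ is optimal, already for linear losses. Each further round in the window essentially quadruples the leading term (Theorem 5).

**Technical contributions.** These bounds do not come from predicting gradients accurately, since $Q_T^3$ can be constant while half of the gradients are fair coin tosses. For $k=1$, we show that the negative term of optimistic gradient descent in one round pays for a wrong prediction in the next. We then give a meta-algorithm with the same property.

For larger $k$, the idea is that a gradient must recur within $k$ rounds or leave the window. The learner bets on its recurrence with doubling stakes. Either the bets win, or the convex hull shrinks. The winnings cancel the second-order term that normally causes $\sqrt T$ regret. The main difficulty is to place large bets inside an arbitrary convex set without any dependence on the dimension. We do this by smoothing the potential only along recently seen gradients.

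## 2 Related Work

### 2.1 Static Regret

Small-loss bounds for smooth functions are due to Srebro et al. (2010), and gradient-variation bounds to Chiang et al. (2012). Rakhlin and Sridharan (2013) bound the regret by $\sqrt{\sum_t\|g_t-m_t\|^2}$ for gradients $g_t$ and arbitrary predictions $m_t$. They also compete with the best of several predictors. Cutkosky (2019) and Bhaskara et al. (2020) give further ways to combine predictors. In these results, one predictor or one combination is fixed for all rounds.

Offsetting the regret by a small gain in each round appears in learning with directional hints (Dekel et al., 2017) and with queried hints (Bhaskara et al., 2023). There the gain comes from side information, which our learner does not have. Section 4 uses perturbed leaders (Kalai and Vempala, 2005), viewed as Gaussian smoothing (Abernethy et al., 2014). It also uses the likelihood-ratio stability familiar from differential privacy (Abernethy et al., 2019; Bhaskara et al., 2023).

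### 2.2 Dynamic Regret

The closest work is Zhao et al. (2020) and its journal version (Zhao et al., 2024). The latter needs only one gradient per round, thanks to movement corrections that we also use. Gao et al. (2026) replace $F_T$ by $\sum_t\|\nabla f_t(u_t)\|^2$, which is at least $Q_T^1$. Xie et al. (2026) localize gradient variation to intervals. Summing interval bounds over a partition, however, costs something for every piece.

Two general devices convert bounds on observed gradients into bounds on the functions. One uses negative Bregman terms (Yan et al., 2024; Y. Zhao et al., 2026; Gao et al., 2026). The other uses corrected gradients (Yu and Zhao, 2026). Lemma 1 applies both. We know of no earlier bound of the form (1), or with the sum of minima in (2), even for static regret.

## 3 Per-Round Best-of-Both-Worlds Bound

We state the assumptions, treat the case $k=1$, and close with two examples. The proofs are in Appendices A and D.

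### 3.1 Assumptions

**Assumption 1.** $\|\nabla f_t(x)\|\le1$ for all $t$ and all $x\in\mathcal X$.

**Assumption 2.** $\mathcal X\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter at most $1$.

**Assumption 3.** Each $f_t$ is convex and $L$-smooth on $\mathbb R^d$.

Other known bounds on the gradients and the diameter reduce to these by rescaling. Norms are Euclidean, and $O(\cdot)$ hides only absolute constants. Non-negativity is needed only for the comparison (2).

Our algorithms are deterministic and see only $g_t=\nabla f_t(x_t)$. Put $g_t=0$ for $t\le0$. Projecting $g_t$ onto the hull of zero and its $k$ predecessors gives
$$g_t=\sum_{j=1}^k\lambda_{t,j}\,g_{t-j}+r_t,\qquad\lambda_{t,j}\ge0,\quad\sum_j\lambda_{t,j}\le1.\tag{3}$$
We write $\bar Q=\sum_t\|r_t\|^2$. It is enough to bound the linearized regret in terms of $\bar Q$.

**Lemma 1.** *Let $a\ge1$. Suppose that an algorithm guarantees*
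$$\sum_t\langle g_t,x_t-u_t\rangle\le a\sqrt{(1+P_T)\bar Q}+b(1+P_T)$$
*for all comparators and all vectors with $\|g_t\|\le1$.*

1. *Under Assumptions 1–3, it has $\text{D-Regret}_T\le a\sqrt{(1+P_T)Q_T^k}+(b+3a^2kL)(1+P_T)$.*
2. *Suppose that the losses are convex and $L$-smooth only on $\mathcal X$. If the algorithm is fed $(g_t+x_t-x_{t-1})/2$, with $x_0=x_1$, then*
$$\text{D-Regret}_T\le a\sqrt{(1+P_T)\textstyle\sum_t\sup_{x\in\mathcal X}q_t(x)}+\big(2b+a^2k^2(L+2)^2\big)(1+P_T).$$

### 3.2 Expert-Algorithm

Let $k=1$ and write $\lambda_t=\lambda_{t,1}$. Each expert runs optimistic gradient descent (Chiang et al., 2012; Rakhlin and Sridharan, 2013) from $x_1=y_1=0$:
$$y_{t+1}=\Pi_{\mathcal X}[y_t-\eta g_t],\qquad x_{t+1}=\Pi_{\mathcal X}[y_{t+1}-\eta g_t].\tag{4}$$
This update always predicts the previous gradient. Nevertheless, it is not charged for the rounds in which zero was the right prediction.

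**Theorem 1.** *For every $\eta>0$ and all comparators, the update (4) satisfies*
$$\sum_{t=1}^T\langle g_t,x_t-u_t\rangle\le\frac{1+P_T}{\eta}+8\eta\bar Q-\frac1{72\eta}\sum_{t=2}^T\|x_t-x_{t-1}\|^2.$$

### 3.3 Meta-Algorithm

Let expert $i$ have step size $\eta_i$, prior weight $\pi_i$ and decisions $x_{t,i}$, with $x_{0,i}=x_{1,i}$. Define
$$c_{t,i}=\|x_{t,i}-x_{t-1,i}\|^2,\qquad\ell_{t,i}=\langle g_t,x_{t,i}\rangle+c_{t,i},\qquad \ell_0=c_0=0.$$
The meta-algorithm tilts the Hedge weights linearly by the last loss vector:
$$\hat p_{t,i}\propto\pi_i\,e^{-\beta\sum_{s<t}\ell_{s,i}},\qquad p_{t,i}=\hat p_{t,i}\Big(1-4\beta\big(\ell_{t-1,i}-\langle\hat p_t,\ell_{t-1}\rangle\big)\Big).\tag{5}$$
It plays $x_t=\sum_ip_{t,i}x_{t,i}$. To first order, the tilt is four times that of optimistic Hedge. The surplus earned when the prediction is right covers the rounds in which it is wrong.

**Theorem 2.** *If $\beta\le1/432$, then $p_t$ is a probability vector, and for every $i$,*
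$$\sum_{t=1}^T\langle g_t,x_t-x_{t,i}\rangle\le\frac{\ln(1/\pi_i)}\beta+36\beta\bar Q+\sum_{t=1}^Tc_{t,i}.$$

### 3.4 Regret Guarantees

**Algorithm 1.** Run phases $j=9,10,\dots$, and let $S=2^j$ in phase $j$. Each phase starts (4) and (5) afresh, treating earlier gradients as zero, with
$$\beta=1/S,\qquad\eta_i=2^{i-1}/S,\qquad\pi_i\propto2^{-i}\qquad(1\le i\le j-6).$$
A phase ends after the first round in which its own $\bar Q$ exceeds $S^2-1$.

**Theorem 3.** *Under Assumptions 1–3, for every comparator sequence, Algorithm 1 satisfies*
$$\text{D-Regret}_T\le O\Big(\sqrt{(1+P_T)Q_T^1}+(1+L)(1+P_T)\Big).$$

The algorithm makes $O(\log T)$ projections per round and needs neither $T$ nor $L$. By (2), Theorem 3 implies the gradient-variation, small-loss and best-of-both-worlds bounds of Zhao et al. (2020). Part 2 of Lemma 1 recovers the gradient-variation bound when smoothness holds only on $\mathcal X$.

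**Remark 1.** It matters that the prediction is a past gradient. Take $\mathcal X=[-\frac12,\frac12]$, the prediction $m_t\equiv1$, and $p=T^{-1/2}$. Let the losses be linear, with independent slopes $g_t=1$ with probability $p/(1+p)$ and $g_t=-p$ otherwise. Then $\sum_t\min\{(g_t-m_t)^2,g_t^2\}\le1$. But $\sum_tg_t$ has mean zero, variance $pT$, and fourth moment at most $4(pT)^2$. So every learner has expected static regret $\frac12\mathbb E|\sum_tg_t|=\Omega(T^{1/4})$. No method for combining generic predictions can therefore achieve a sum of minima.

### 3.5 Significance of Per-Round Bounds

**Instance 1 ($Q_T^1\ll\min\{V_T,F_T\}$).** Let $T=m^2$, $\mathcal X=[0,1]$ and $u_t=0$. Take $f_t(x)=a_t(x+1)^2/4$ with $a_t=(t\bmod m)/m$. Every round $t\ge2$ has either $\nu_t=1/T$ or $f_t\equiv0$, so $Q_T^1=O(1)$. In contrast, $V_T=\Theta(\sqrt T)$, and both $F_T$ and $\sum_t\|\nabla f_t(u_t)\|^2$ are $\Theta(T)$. The best-of-both-worlds bound is of order $T^{1/4}$, while Theorem 3 gives $O(1)$.

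**Instance 2 (interleaved streams).** An adversary interleaves several fixed losses. The only constraint is that each of them appears in every $k$ consecutive rounds. Then $Q_T^k\le k$ for all comparators.

For example, let $k=3$ and $f_t(x)=\frac32+\sigma_tx$ on $[-\frac12,\frac12]$, extended to $\mathbb R$ as a Huber function. The sign $\sigma_t$ is a fair coin, except that it must change after two equal signs. At least half of the rounds are fair tosses, so *every* predictor has $\mathbb E\sum_t(g_t-m_t)^2\ge T/2$. Also $V_T$ and $F_T$ are $\Theta(T)$. Bounds in these quantities give only $\sqrt{T(1+P_T)}$. The next section gives $(1+P_T)\operatorname{polylog}T$.

## 4 Per-Round Best-of-Many-Worlds Bound

Now let $k\ge1$ and $T\ge2$ be given. The algorithm works in epochs of $n$ rounds, with the following parameters. We have not optimized the constants.
$$n=4k^22^k,\qquad K=96kn,\qquad\kappa=\frac1{192k},\qquad\delta=T^{-4},\qquad\tau=2\sqrt{\ln(2/\delta)},$$
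$$A=\frac{40n\tau}{\kappa},\qquad\alpha_0=\frac n{kA^2\tau^2},\qquad\Lambda=20\sqrt k\,A\tau.$$

**Expert-algorithm.** Let $J=\lceil\log_2T\rceil+1$ and $\eta_i=2^{1-i}/\Lambda$ for $1\le i\le J$. After $t$ rounds, expert $i$ is represented by a regularized work function (cf. Borodin et al., 1992):
$$W_{t,i}(z)=\max_{u_1,\dots,u_{t+1}\in\mathcal X}\Big\{\langle z,u_{t+1}\rangle-\frac{\|u_{t+1}\|^2}{2\eta_i}-\sum_{s=1}^t\Big(\langle g_s,u_s\rangle+\frac2{\eta_i}\|u_{s+1}-u_s\|\Big)\Big\}.\tag{6}$$

**Meta-algorithm.** The learner keeps a number $U$, initially $0$, and a matrix $\Sigma$, initially $I/d$. At the start of an epoch, after $t$ rounds, it sets $\beta=(\Lambda^2+U)^{-1/2}$ and merges the experts into one smoothed potential:
$$W(z)=\frac1\beta\ln\Big(\frac1J\sum_{i=1}^Je^{\beta(W_{t,i}(z)-\eta_iU)}\Big),\qquad\Phi(z)=\mathbb E_{\xi\sim\mathcal N(0,\Sigma)}W(z+\xi).\tag{7}$$
Put $H=\nabla^2\Phi(0)$ and $\langle x,y\rangle_H=x^\top Hy$. Let $v_1,\dots,v_k$ be the last $k$ gradients, and let $M=\max_j\|v_j\|_H^2$.

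**Betting.** Following the gradient of $\Phi$ costs a second-order term of order $M$ per round. The bets are designed to win it back.

Number the rounds of the epoch $1,\dots,n$. Dropping the residuals from (3) gives the *shadow sequence*
$$h_t=g_t\quad(t\le0),\qquad h_t=\sum_{j=1}^k\lambda_{t,j}h_{t-j}\quad(1\le t\le n).\tag{8}$$
Let $\gamma=1/(8k)$ and $\phi=(2-\gamma)/(1-2\gamma)$. Split the epoch into blocks of $k$ rounds. Initially all of $1,\dots,k$ are candidates. The learner picks an index $j_t$ and a stake $s_t$ as follows.

- Throughout a block, $j_t$ is the smallest remaining candidate. If none remains, then $j_t=1$ and $s_t=0$.
- In the $i$-th round of a block, the stake is $s_t=6k\phi^{i-1}/(1-2\gamma)$.
- Round $t$ is a *hit* if $\langle h_t,v_{j_t}\rangle_H\ge(1-\gamma)M$. After a hit, the stake is zero for the rest of the block.
- If a block ends without a hit, its candidate is removed.

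**Lemma 2.** *Let $M'=\max_{n-k<t\le n}\|h_t\|_H^2$. The stakes lie in $[0,n]$, and*
$$\sum_{t=1}^ns_t\big(\langle h_t,v_{j_t}\rangle_H-\gamma M\big)+K(M-M')\ge4nM.$$

**Algorithm 2.** In each epoch, do the following.

1. Form $\Phi$ by (7), and set $\theta_0=0$.
2. For $t=1,\dots,n$, play $x_t=\nabla\Phi(\theta_{t-1}-s_tv_{j_t})$. Observe $g_t$ and compute $h_t$ by (8). Set $e_t=g_t-h_t$ and $\theta_t=\theta_{t-1}-h_t$.
3. Let $\rho=\max_t\|e_t\|$, $\alpha=\max\{\alpha_0,\rho/4\}$ and $\chi=kA^2\rho^2/\alpha$. Update
$$U^+=U+54\chi,\qquad\Sigma^+=(1-\alpha)\Sigma+\alpha A^2\sum_{t=n-k+1}^n\Big(h_t+\frac{e_t}\alpha\Big)\Big(h_t+\frac{e_t}\alpha\Big)^{\!\top}.\tag{9}$$

A superscript $+$ always refers to the next epoch.

**Regret analysis.** The update (9) keeps the noise wide along the current window. As a result, the Hessian of $\Phi$ is nearly constant wherever the bets are placed. To account for the term $K(M-M')$ in Lemma 2, we track
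$$\Psi=\max_{1\le j\le k}\tfrac12\big[\Phi(Rv_j)+\Phi(-Rv_j)\big],\qquad R=\sqrt{2K},$$
which is close to $\Phi(0)+KM$.

**Lemma 3.** *If $\Lambda\le T$, then every complete epoch satisfies*
$$\sum_{t=1}^n\langle g_t,x_t\rangle\le\Psi-\Psi^++6\beta\chi+O(1/T).$$

When all residuals vanish, $\chi=0$, so the learner pays essentially nothing beyond the decrease of $\Psi$. Summing over epochs gives the main upper bound. Appendix B contains the proofs.

**Theorem 4.** *Let $C=k^74^k\log^2T$. Under Assumptions 1–3, for every comparator sequence, Algorithm 2 satisfies*
$$\text{D-Regret}_T\le O\Big(C\sqrt{(1+P_T)Q_T^k}+\big(k^42^k\log^2T+kLC^2\big)(1+P_T)\Big).$$

Both exponentials that remain when $L=0$ are necessary, as we prove in Appendix C.

**Theorem 5.** *Let $k\ge7$, $Q\ge2$ and $0\le P\le T-1$. There is a cube $\mathcal X$ of diameter one with the following property. For every algorithm, possibly randomized, there are linear losses with $\|g_t\|\le1$ and $Q_T^k\le Q$, and comparators with $P_T\le P$, such that*
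$$\mathbb E\,\text{D-Regret}_T\ge\Omega\Big(\min\Big\{\frac{4^k}k\sqrt{Q(1+P)}+2^k(1+P),\ \sqrt{T(1+P)}\Big\}\Big).$$
*This remains true if the convex hull in (1) is replaced by its $k+1$ generating points.*

**Remark 2.** Together with the bound of Zhang et al. (2018), Theorems 4 and 5 determine the minimax rate for linear losses, over all domains and dimensions, up to a factor $\operatorname{poly}(k)\log^2T$. In particular, choosing in hindsight the nearest recent gradient costs about as much as choosing the best mixture of recent gradients. For $k<7$, including $k=1$, the term $\sqrt{Q(1+P)}$ is still necessary when $1+P\le Q\le T$. To see this, use the lower bound of Zhang et al. (2018) for $\lfloor Q\rfloor$ rounds and zero losses afterwards.

## 5 Conclusion

The minimum in the best-of-both-worlds bound can be moved inside the sum at no cost in order. It can also range over the convex hull of the last $k$ gradients, at a price of $4^k$ that cannot be avoided in general.

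Several questions remain for $k\ge2$. Algorithm 2 needs $k$ and $T$, evaluates Gaussian integrals exactly, and has large constants, so it establishes a rate rather than a practical method. We do not know whether its logarithmic factors can be removed. We also do not claim that the term proportional to $L$ has the best dependence on $k$.

## Appendix A. Proof of the Per-Round Best-of-Both-Worlds Bound

### A.1 Analysis of the Expert-Algorithm

*Proof of Theorem 1.* Let $d_t=\|y_{t+1}-y_t\|$ and $d_0=0$. Projections are non-expansive, so (4) gives $\|x_t-y_t\|\le d_{t-1}$. By (3),
$$\eta\langle g_t,x_t-u_t\rangle=\underbrace{\eta\langle g_t,y_{t+1}-u_t\rangle}_{\rm(a)}+\underbrace{\lambda_t\eta\langle g_{t-1},x_t-y_{t+1}\rangle}_{\rm(b)}+\underbrace{\eta\langle r_t,x_t-y_{t+1}\rangle}_{\rm(c)}.$$
If $x=\Pi_{\mathcal X}[y-g]$ and $u\in\mathcal X$, then $\langle g,x-u\rangle\le\langle y-x,x-u\rangle$. Using this in (a) and (b), and $\langle a,b\rangle\le\|a+b\|^2/4$ in (b), we get
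$$\begin{aligned}
{\rm(a)}&\le\tfrac12\big(\|y_t-u_t\|^2-\|y_{t+1}-u_t\|^2-d_t^2\big),\\
{\rm(b)}&\le\lambda_t\langle y_t-x_t,\,x_t-y_{t+1}\rangle\le\tfrac14d_t^2,\\
{\rm(c)}&\le\eta\|r_t\|(d_{t-1}+d_t)\le8\eta^2\|r_t\|^2+\tfrac1{16}(d_{t-1}^2+d_t^2).
\end{aligned}$$
Since $\|y_t-u_t\|^2-\|y_t-u_{t-1}\|^2\le2\|u_t-u_{t-1}\|$, summing gives
$$\eta\sum_t\langle g_t,x_t-u_t\rangle\le\tfrac12+P_T+8\eta^2\bar Q-\tfrac18\sum_td_t^2.$$
Finally $\|x_t-x_{t-1}\|\le2d_{t-1}+d_{t-2}$, so $\sum_t\|x_t-x_{t-1}\|^2\le9\sum_td_t^2$. ∎

### A.2 Analysis of the Meta-Algorithm

*Proof of Theorem 2.* The entries of $p_t$ sum to one. As $\ell_{t,i}\in[-1,2]$, we have $p_t\ge\hat p_t/2$ and $\hat p_t\le2\hat p_{t-1}$ coordinatewise.

Let $w_t=\ell_t-\lambda_t\ell_{t-1}$. Denote by $a_t,b_t,s_t$ the standard deviations of $\ell_t,\ell_{t-1},w_t$ under $\hat p_t$. Denote by $\mathrm{Cov}_t$ the covariance of $\ell_t$ and $\ell_{t-1}$ under $\hat p_t$. From $e^x\le1+x+x^2$ for $x\le1$,
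$$\ln\sum_j\hat p_{t,j}e^{-\beta\ell_{t,j}}\le-\beta\langle\hat p_t,\ell_t\rangle+\beta^2a_t^2.$$
The left sides sum to at least $\ln\pi_i-\beta\sum_t\ell_{t,i}$. By (5), $\langle p_t,\ell_t\rangle=\langle\hat p_t,\ell_t\rangle-4\beta\,\mathrm{Cov}_t$. Hence
$$\sum_t\big(\langle p_t,\ell_t\rangle-\ell_{t,i}\big)\le\frac{\ln(1/\pi_i)}\beta+\beta\sum_t(a_t^2-4\,\mathrm{Cov}_t).\tag{10}$$
We have $\mathrm{Cov}_t\ge\lambda_tb_t^2-s_tb_t$ and $a_t^2\le2\lambda_tb_t^2+2s_t^2$. Therefore
$$a_t^2-4\,\mathrm{Cov}_t\le-a_t^2+4s_t^2+4s_tb_t\le-a_t^2+\tfrac12b_t^2+12s_t^2.$$
Moreover $b_1=0$, and $\hat p_t\le2\hat p_{t-1}$ gives $b_t^2\le2a_{t-1}^2$. So the last sum in (10) is at most $12\sum_ts_t^2$.

Next,
$$w_{t,j}=\langle r_t,x_{t,j}\rangle+\lambda_t\langle g_{t-1},x_{t,j}-x_{t-1,j}\rangle+c_{t,j}-\lambda_tc_{t-1,j},$$
so $|w_{t,j}|\le\|r_t\|+2\sqrt{c_{t,j}}+\sqrt{c_{t-1,j}}$. It follows that
$$\sum_ts_t^2\le3\bar Q+\sum_t\langle\hat p_t,12c_t+3c_{t-1}\rangle\le3\bar Q+36\sum_t\langle p_t,c_t\rangle.$$
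The left side of (10) equals $\sum_t\big(\langle g_t,x_t-x_{t,i}\rangle+\langle p_t,c_t\rangle-c_{t,i}\big)$. Since $432\beta\le1$, the claim follows. ∎

### A.3 Proof of Theorem 3

Consider a phase with parameter $S$, in which the comparators have path-length $P$. Since $\|r_t\|\le1$, the phase's $\bar Q$ is at most $S^2$. All step sizes are at most $1/128$, so the negative term in Theorem 1 cancels $\sum_tc_{t,i}$ in Theorem 2. For every $i$, the linearized regret of the phase is thus at most
$$iS+36S+\frac{1+P}{\eta_i}+8\eta_iS^2\le\frac{1+P}{\eta_i}+45\eta_iS^2.$$
Take the largest $\eta_i\le\sqrt{1+P}/S$. The bound becomes $47S\sqrt{1+P}+128(1+P)$.

A restart changes only one residual. So if a phase with parameter $S$ is completed, then the $\bar Q$ of the whole sequence is at least $S^2-2$. Hence the values of $S$ sum to $O(1+\sqrt{\bar Q})$, which also bounds the number of phases. The path-lengths of the phases sum to at most $P_T$. The total is $O(\sqrt{(1+P_T)\bar Q}+1+P_T)$, and Lemma 1 completes the proof. ∎

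## Appendix B. Proof of the Per-Round Best-of-Many-Worlds Bound

### B.1 Analysis of the Bets

*Proof of Lemma 2.* We have $\phi\le2/(1-2\gamma)$ and $(1-2\gamma)^k\ge3/4$. Hence $\phi^k\le\frac432^k$ and $s_t\le4k2^k\le n$.

Regard $v_1,\dots,v_k$ as block $0$. By (8), the convex hulls of $0$ and the vectors $h_t$ of successive blocks are nested and decreasing. In particular $\|h_t\|_H^2\le M$ and $M'\le M$. We may assume $M>0$.

Call $s_t(\langle h_t,v_{j_t}\rangle_H-\gamma M)$ the payoff of round $t$. It is always at least $-(1+\gamma)s_tM$, and on a hit it is at least $(1-2\gamma)s_tM$. Since $\phi-1=(1+\gamma)/(1-2\gamma)$, the first $i$ rounds of a block lose at most $6k(\phi^i-1)M$. A first hit in the $i$-th round earns at least $6k\phi^{i-1}M$. So a block that has a candidate earns at least $6kM$ if it has a hit, and at least $6kM-6k\phi^kM$ otherwise. There are at most $k$ blocks of the second kind, and $6k^2\phi^k\le2n$.

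*Case 1: some candidate is never removed.* All $n/k$ blocks have a candidate, so the total payoff is at least $6nM-2nM$.

*Case 2: all candidates are removed.* The total payoff is at least $-2nM$. As $K\gamma/2=6n$, it suffices to show that $M-M'>\gamma M/2$.

Suppose not. Let $a$ be a vector of the last block with $\|a\|_H^2=M'>0$. By nestedness, every block, including block $0$, contains a vector $h$ with $\langle h,a\rangle_H\ge M'$. Such a vector has $\|h-a\|_H^2\le M-M'$. Let $v_j$ be one from block $0$, and let $h$ be one from any other block. Then
$$\langle h,v_j\rangle_H=\langle h-a,v_j-a\rangle_H+\langle h+v_j,a\rangle_H-M'\ge M-2(M-M')\ge(1-\gamma)M.$$
So candidate $j$ has a hit in every block in which it is used, and is never removed. This is a contradiction. ∎

### B.2 Analysis of the Potential

Assume $\Lambda\le T$, and fix an epoch. We will use $R\le5n$, $\kappa K=n/2$ and $100n\le A\le\Lambda$. Note that $\delta n^2$, $\delta K$ and $\sqrt\delta\Lambda$ are all $O(1/T)$. Let $\mathcal C=\operatorname{conv}\{\pm v_1,\dots,\pm v_k\}$. This set lies in the unit ball and contains $h_1,\dots,h_n$.

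By (3) and (8), $\|e_t\|\le\max_{j\le k}\|e_{t-j}\|+\|r_t\|$, where $e_t=0$ for $t\le0$. Together with the definition of $\alpha$, this gives
$$\rho\le2,\qquad\rho^2\le n\sum_{t=1}^n\|r_t\|^2,\qquad\alpha\le\tfrac12,\qquad\alpha-\alpha_0\le\frac{\rho^2}{16\alpha},\qquad\chi\le8kA^2.\tag{11}$$
In particular $54\chi\le\Lambda^2$. Hence $U\le T\Lambda^2$ and $\delta\le\beta\le1/\Lambda$.

**Lemma 4.** *In every epoch, $\Sigma\succ0$, $\operatorname{tr}\Sigma\le25kA^2$, and $\Sigma\succeq A^2hh^\top$ for all $h\in\mathcal C$.*

*Proof.* All three claims hold initially. Positive definiteness is preserved because $\alpha<1$. The trace bound is preserved because $\|h_t+e_t/\alpha\|\le5$.

The last claim says that $\|h\|_{\Sigma^{-1}}\le1/A$, so it suffices to check it on the window. For $n-k<t\le n$, write $g_t=(1-\alpha)h_t+\alpha(h_t+e_t/\alpha)$. The map $x\mapsto xx^\top$ is convex in the semidefinite order, and $A^2h_th_t^\top\preceq\Sigma$. So (9) gives $A^2g_tg_t^\top\preceq\Sigma^+$. ∎

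Let $p_i(z)\propto\exp(\beta(W_{t,i}(z)-\eta_iU))$ be the softmax weights in (7). Define
$$\bar\eta=\sum_ip_i(0)\eta_i,\qquad\mu=3\bar\eta+2\beta.$$

**Lemma 5.** *The functions $W$ and $\Phi$ are convex, with gradients in $\mathcal X$. In particular $x_t\in\mathcal X$. Moreover:*

1. *$\nabla^2\Phi(z)\preceq\mu I$ whenever $\|z\|\le\Lambda/2$.*
2. *$\pm(\nabla^2\Phi(z)-H)\preceq\kappa H+2\delta I$ whenever $z\in10n\,\mathcal C$.*
3. *$W^+(z)\le W(z-\sum_{t=1}^ng_t)-9\bar\eta\chi$ whenever $\|z\|\le\Lambda-n$.*

*Proof.* Maximizing first over $u_1,\dots,u_t$ in (6) shows that $W_{t,i}$ is the conjugate of a $(1/\eta_i)$-strongly convex function with domain $\mathcal X$. So it is convex and $\eta_i$-smooth, with gradient in $\mathcal X$. Hence $W$ is convex and $\nabla W=\sum_ip_i\nabla W_{t,i}\in\mathcal X$. This gradient is Lipschitz, and almost everywhere
$$\nabla^2W=\sum_ip_i\nabla^2W_{t,i}+\beta\operatorname{Cov}_{i\sim p}(\nabla W_{t,i})\preceq\Big(\sum_ip_i\eta_i+\beta\Big)I\preceq I.$$
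Since $\Sigma\succ0$, the function $\Phi$ is infinitely differentiable, $\nabla\Phi\in\mathcal X$, and $\nabla^2\Phi(z)=\mathbb E\nabla^2W(z+\xi)$. Also $\nabla\ln p_i=\beta(\nabla W_{t,i}-\nabla W)$ has norm at most $1/\Lambda$. Therefore
$$p_i(0)/3\le p_i(z)\le3p_i(0)\qquad\text{for }\|z\|\le\Lambda.\tag{12}$$

*Part 1.* By Lemmas 4 and 6, $\|\xi\|\le\Lambda/4$ with probability at least $1-\delta$. So (12) gives $\nabla^2\Phi(z)\preceq(3\bar\eta+\beta+\delta)I\preceq\mu I$.

*Part 2.* By Lemma 4, $\varepsilon:=\|z\|_{\Sigma^{-1}}\le10n/A=\kappa/(4\tau)$. Let $\ell$ be the density of $\mathcal N(z,\Sigma)$ with respect to $\mathcal N(0,\Sigma)$. Under these two measures, $\ln\ell$ is normal with mean $\pm\varepsilon^2/2$ and variance $\varepsilon^2$. By Lemma 6, the event $E=\{|\ln\ell|\le\kappa/2\}$ has probability at least $1-\delta$ under both. On $E$ we have $|\ell-1|\le\kappa$, and off it $\mathbb E[|\ell-1|\mathbf 1_{E^c}]\le2\delta$. The claim follows from
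$$\nabla^2\Phi(z)-H=\mathbb E\big[(\ell(\xi)-1)\nabla^2W(\xi)\big],\qquad0\preceq\nabla^2W\preceq I.$$

*Part 3.* If $\|z\|\le\Lambda$, then $u\mapsto\langle z,u\rangle-\|u\|^2/(2\eta_i)$ is $(2/\eta_i)$-Lipschitz on $\mathcal X$. So the maximum in (6) is attained with $u_{t+1}=u_t$, which gives $W_{t,i}(z)=W_{t-1,i}(z-g_t)$.

Now let $\|z\|\le\Lambda-n$, apply this identity $n$ times, and put $z'=z-\sum_{t=1}^ng_t$. The expression in (7) is non-decreasing in $\beta$ by the power mean inequality, and $\beta^+\le\beta$. Hence
$$W^+(z)\le W(z')+\frac1\beta\ln\sum_ip_i(z')e^{-54\beta\eta_i\chi}\le W(z')-27\chi\sum_ip_i(z')\eta_i.$$
The second step uses $54\beta\eta_i\chi\le1$ and $e^{-x}\le1-x/2$ on $[0,1]$. Finally apply (12). ∎

Part 1 gives $M\le\mu$. Part 2 implies, for $z\in10n\,\mathcal C$ and $h,h'\in\mathcal C$,
$$\big|h^\top\nabla^2\Phi(z)h'-\langle h,h'\rangle_H\big|\le\kappa M+2\delta.\tag{13}$$
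For such $z$, we have $\nabla\Phi(z)-\nabla\Phi(0)=\bar Hz$, where $\bar H$ is the average Hessian on the segment $[0,z]$. Since $0\preceq\bar H\preceq\mu I$,
$$\|\nabla\Phi(z)-\nabla\Phi(0)\|^2\le\mu\,z^\top\bar Hz\le200\,n^2\mu(M+\delta).\tag{14}$$

### B.3 Proof of Lemma 3

**Step 1: the shadow losses.** The points $\theta_t$ and $\theta_{t-1}-s_tv_{j_t}$ lie in $2n\,\mathcal C$. Taylor's formula and (13) give
$$\Phi(\theta_t)-\Phi(\theta_{t-1})+\langle h_t,\nabla\Phi(\theta_{t-1})\rangle\le M+\delta,$$
$$\langle h_t,\nabla\Phi(\theta_{t-1})-x_t\rangle\ge s_t\big(\langle h_t,v_{j_t}\rangle_H-\kappa M-2\delta\big).$$
Sum over $t$, and use $\kappa\le\gamma$ and Lemma 2:
$$\sum_t\langle h_t,x_t\rangle+\Phi(\theta_n)-\Phi(0)\le-3nM+K(M-M')+O(1/T).$$
Since $R^2/2=K$, (13) also gives $\Psi\ge\Phi(0)+K(M-\kappa M-2\delta)$. Therefore
$$\sum_t\langle h_t,x_t\rangle+\Phi(\theta_n)+KM'\le\Psi-\tfrac52nM+O(1/T).\tag{15}$$

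**Step 2: bounding $\Psi^+$ in terms of $\Phi$.** Let $\sum'$ denote summation over $n-k<t\le n$. By (9), $\Sigma^+\preceq\Sigma+\Gamma_1+\Gamma_2$, where
$$\Gamma_1=2\alpha_0A^2{\sum}'h_th_t^\top,\qquad\Gamma_2=2A^2{\sum}'\Big((\alpha-\alpha_0)h_th_t^\top+\frac{e_te_t^\top}\alpha\Big).$$
Here $2\alpha_0A^2k\le n$, and (11) gives $\operatorname{tr}\Gamma_2\le3\chi\le24kA^2$.

Let $\sigma$ be a uniform sign, $\xi\sim\mathcal N(0,\Sigma)$, $Z\sim\mathcal N(0,I_k)$ and $\zeta_2\sim\mathcal N(0,\Gamma_2)$, all independent. The vector $\zeta_1=\sqrt{2\alpha_0}A\sum'Z_th_t$ has covariance $\Gamma_1$. Let $g_*=h_*+e_*$ be the element of the new window that attains the maximum in $\Psi^+$. Adding independent centered noise can only increase the mean of a convex function. Hence
$$\Psi^+\le\mathbb E\,W^+(\sigma Rg_*+\xi+\zeta_1+\zeta_2).$$

Truncate $\xi$, $Z$ and $\zeta_2$ as in Lemma 6, and let $\tilde\zeta_1$ be built from $\tilde Z$. Then $\|\tilde\xi\|\le\Lambda/4$ and $\|\tilde\zeta_2\|\le\Lambda/4$. Also $\tilde\zeta_1\in n\,\mathcal C$, because
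$$\sqrt{2\alpha_0}A\|\tilde Z\|_1\le\sqrt{2\alpha_0}Ak\tau=\sqrt{2nk}\le n.$$
The functions $W$ and $W^+$ are $1$-Lipschitz. So each truncation changes their expectations by at most $\sqrt\delta\Lambda$.

After truncation, the argument of $W^+$ has norm at most $6n+\Lambda/2\le\Lambda-n$. Apply part 3 of Lemma 5, and then undo the truncation of $\xi$. This gives
$$\Psi^+\le\mathbb E\,\Phi(y+w+\tilde\zeta_2)-9\bar\eta\chi+O(1/T),\tag{16}$$
where
$$y=\theta_n+\sigma Rh_*+\tilde\zeta_1\in7n\,\mathcal C,\qquad w=\sigma Re_*-\sum_{t=1}^ne_t,\qquad\|w\|\le6n\rho.$$

**Step 3: the residual directions.** We have $\|y\|+\|w\|+\|\tilde\zeta_2\|\le19n+\Lambda/4\le\Lambda/2$. The vector $\tilde\zeta_2$ is centered and independent of $(y,w)$, so $\mathbb E\|w+\tilde\zeta_2\|^2\le36n^2\rho^2+3\chi\le4\chi$. By part 1 of Lemma 5,
$$\mathbb E\,\Phi(y+w+\tilde\zeta_2)\le\mathbb E\,\Phi(y)+\mathbb E\langle\nabla\Phi(y),w\rangle+2\mu\chi.\tag{17}$$
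Since $\mathbb Ew+\sum_te_t=0$, we may subtract $\nabla\Phi(0)$ from $\nabla\Phi(y)$ and from every $x_t$ in the next display. Then (14) gives
$$\begin{aligned}
\mathbb E\langle\nabla\Phi(y),w\rangle+\sum_t\langle e_t,x_t\rangle
&\le7n\rho\sqrt{200\,n^2\mu(M+\delta)}\\
&\le50n^2\big(\alpha(M+\delta)+\mu\rho^2/\alpha\big)\\
&\le nM+\mu\chi+O(1/T).
\end{aligned}\tag{18}$$
For the last line, (11) and $M\le\mu$ give $\alpha M\le\alpha_0M+\mu\rho^2/\alpha$. We then use $50n^2\alpha_0\le n$ and $100n^2\le kA^2$.

**Step 4: the window directions.** The vector $\tilde\zeta_1$ is centered, and its second moment matrix is at most $\Gamma_1$. By part 2 of Lemma 5, $\nabla^2\Phi\preceq2(H+\delta I)$ on $10n\,\mathcal C$. So adding $\tilde\zeta_1$ raises the mean of $\Phi$ by at most $\operatorname{tr}((H+\delta I)\Gamma_1)\le n(M+\delta)$. By (13), adding $\sigma Rh_*$ raises it by at most $K(M'+\kappa M+2\delta)$. Thus
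$$\mathbb E\,\Phi(y)\le\Phi(\theta_n)+KM'+\tfrac32nM+O(1/T).\tag{19}$$

Combining (16)–(19), and using $3\mu-9\bar\eta=6\beta$, we obtain
$$\Psi^++\sum_t\langle e_t,x_t\rangle\le\Phi(\theta_n)+KM'+\tfrac52nM+6\beta\chi+O(1/T).$$
Adding (15) proves the lemma. ∎

### B.4 Proof of Theorem 4

We show that
$$\sum_t\langle g_t,x_t-u_t\rangle\le O\Big(C\sqrt{(1+P_T)\bar Q}+k^42^k\log^2T\,(1+P_T)\Big).\tag{20}$$
The theorem then follows from Lemma 1.

We have $A=O(k^32^k\tau)$, $\Lambda=O(k^42^k\tau^2)$ and $\tau^2=O(\log T)$. Each round contributes at most one to the left side of (20). So we may assume $\Lambda\le T$. We may also discard a last incomplete epoch, at a cost of $n\le\Lambda$.

Sum Lemma 3 over the complete epochs, and let $U_f$ be the final value of $U$. There are three terms to bound.

- Initially $v_j=0$ and $W(0)=0$, so $\Psi\le\mathbb E\|\xi\|\le1$.
- Since $54\chi\le\Lambda^2$, each epoch with $\chi>0$ has $54\beta\chi\le(U^+-U)/\sqrt{U^+}$. Hence $\sum6\beta\chi\le\sqrt{U_f}$.
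- At the end, Jensen's inequality gives $\Psi\ge W(0)$. By (6) and (7), for every $i$,
$$W(0)\ge-\sum_t\langle g_t,u_t\rangle-\frac{1+2P_T}{\eta_i}-\eta_iU_f-\sqrt{\Lambda^2+U_f}\,\ln J.$$

Take the largest $\eta_i$ with $\eta_i^2U_f\le1+P_T$. It exists because $U_f\le T\Lambda^2$, and it satisfies $1/\eta_i\le\Lambda+2\sqrt{U_f/(1+P_T)}$. The linearized regret is therefore at most
$$O\Big(\big(\sqrt{(1+P_T)U_f}+\Lambda(1+P_T)\big)\ln J\Big).$$
Finally, (11) gives
$$U_f\le54\,kA^2\,\frac n{\alpha_0}\,\bar Q=54\,k^2A^4\tau^2\bar Q.$$
So $\sqrt{U_f}=O(k^74^k\tau^3\sqrt{\bar Q})$. As $\tau^3\ln J=O(\log^2T)$, this proves (20). ∎

## Appendix C. Proof of the Lower Bound (Theorem 5)

**A sign sequence without long runs.** Let $\omega_1,\omega_2,\dots$ be independent uniform signs. Call round $t\ge k$ *forced* if $\sigma_{t-k+1}=\dots=\sigma_{t-1}$. Set $\sigma_t=-\sigma_{t-1}$ in forced rounds, and $\sigma_t=\omega_t$ in all others. Then any $k$ consecutive rounds contain both signs. A forced round requires $k-2$ repetitions, each of conditional probability at most $1/2$. So each round is forced with probability at most $2^{2-k}$.

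Put $m_0=4^{k-6}$. Consider $m\le m_0$ consecutive rounds, and fixed amplitudes $a_t\in[0,1]$ with $\sum a_t^2\ge m/3$. Let $z_t\in[-1,1]$ be chosen before $\omega_t$ is drawn. Only forced rounds contribute to $\mathbb E\sum a_t\sigma_tz_t$, and $\sigma_t$ differs from $\omega_t$ only in forced rounds. Khintchine's inequality (Szarek, 1976) states that $\mathbb E|\sum a_t\omega_t|\ge(\frac12\sum a_t^2)^{1/2}$. Hence
$$\mathbb E\Big[\sum a_t\sigma_tz_t+\Big|\sum a_t\sigma_t\Big|\Big]\ge\sqrt{m/6}-3m\,2^{2-k}\ge\sqrt m/5.\tag{21}$$

Let $B=1+\lfloor P\rfloor\le T$. Both constructions below consist of $B$ segments, followed by zero losses. In each segment the comparator is the best fixed point for that segment, and it stays put after the last one. Thus $P_T\le P$.

**Construction I.** Take $\mathcal X=[-\frac12,\frac12]$ and segments of length $m=\min\{m_0,\lfloor T/B\rfloor\}$. Let $g_t=\sigma_t$ for $t\le Bm$. Apart from the first occurrence of each sign, every gradient equals zero or one of its $k$ predecessors. So $Q_T^k\le2$. By (21), the expected regret is at least
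$$B\sqrt m/10=\Omega\big(\min\{B\sqrt{m_0},\sqrt{TB}\}\big).\tag{22}$$

**Construction II.** Let $m=m_0$ and $d_*=\min\{Qm/(4k^2B),\ T/(Bm)\}$. Suppose first that $d_*\ge1$. Put $d=\lfloor d_*\rfloor$ and $\mathcal X=[-\frac1{2\sqrt d},\frac1{2\sqrt d}]^d$.

Each segment consists of $d$ bursts of $m$ rounds, one burst per coordinate. A burst uses a fresh sign sequence. In its $t$-th round, the gradient equals $a_t\sigma_t$ in that coordinate and zero elsewhere, where $a_t=1-|1-2t/m|$. A direct calculation gives $\sum_{t=1}^ma_t^2=m/3+2/(3m)$.

The first $k$ gradients of a burst are within $2k/m$ of zero. Each later one is within $2k/m$ of a gradient of the same sign among its $k$ predecessors. Thus $Q_T^k\le4k^2Bd/m\le Q$. By (21), the expected regret is at least
$$\frac{B\sqrt{dm}}{10}=\Omega\big(B\sqrt{d_*m}\big)=\Omega\Big(\min\Big\{\frac{m_0}{k}\sqrt{QB},\ \sqrt{TB}\Big\}\Big).\tag{23}$$
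If instead $d_*<1$, then $B\sqrt{d_*m}\le\min\{B\sqrt{m_0},\sqrt{TB}\}$. In that case Construction I already achieves the right side of (23).

Choose the better construction. Since $B\ge(1+P)/2$, (22) and (23) give the stated bound on average over the signs. The constraints on $Q_T^k$ and $P_T$ hold for every realization, so some fixed realization attains the bound. Only distances to the generating points of the hull were used. ∎

## Appendix D. Technical Lemmas

*Proof of Lemma 1.* Maxima below are over $1\le j\le\min\{k,t-1\}$, and are zero if this range is empty.

*Part 1.* If $L=0$, then $\bar Q=Q_T^k$ and there is nothing to prove. Otherwise let $\Delta_t=\|g_t-\nabla f_t(u_t)\|$ and $\Delta^2=\sum_t\Delta_t^2$. Convexity and $L$-smoothness on $\mathbb R^d$ give (Nesterov, 2018, Theorem 2.1.5)
$$f_t(x_t)-f_t(u_t)\le\langle g_t,x_t-u_t\rangle-\Delta_t^2/(2L).$$
Using the weights that attain $q_t(u_t)$,
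$$\|r_t\|\le\sqrt{q_t(u_t)}+\Delta_t+\max_j\Delta_{t-j}+L\max_j\|u_t-u_{t-j}\|.$$
As the diameter is at most one, $\sum_t\max_j\|u_t-u_{t-j}\|^2\le kP_T$. Minkowski's inequality then gives
$$\sqrt{\bar Q}\le\sqrt{Q_T^k}+2\sqrt k\,\Delta+L\sqrt{kP_T}.$$
The claim follows from $2a\sqrt{k(1+P_T)}\,\Delta-\Delta^2/(2L)\le2a^2kL(1+P_T)$.

*Part 2.* Let $g_t'=(g_t+x_t-x_{t-1})/2$, which has norm at most one. Let $\bar Q'$ be the corresponding value of $\bar Q$, and let $S=\sum_t\|x_t-x_{t-1}\|^2$. Summing the identity
$$2\langle x_t-x_{t-1},x_t-u_t\rangle=\|x_t-x_{t-1}\|^2+\|x_t-u_t\|^2-\|x_{t-1}-u_t\|^2$$
gives
$$\text{D-Regret}_T\le2\sum_t\langle g_t',x_t-u_t\rangle-S/2+1+P_T.$$
Using the weights that attain $q_t(x_t)$, we get as above
$$2\sqrt{\bar Q'}\le\Big(\sum_tq_t(x_t)\Big)^{1/2}+k(L+2)\sqrt S.$$
Substituting this and maximizing over $S$ proves the claim. ∎

**Lemma 6.** *Let $\zeta\sim\mathcal N(0,\Gamma)$ and $\tau=2\sqrt{\ln(2/\delta)}$. The event $E=\{\|\zeta\|\le\tau\sqrt{\operatorname{tr}\Gamma}\}$ has probability at least $1-\delta$. The truncation $\tilde\zeta=\zeta\mathbf 1_E$ is centered and satisfies $\mathbb E\tilde\zeta\tilde\zeta^\top\preceq\Gamma$. For every matrix $N$,*
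$$\mathbb E\|N(\zeta-\tilde\zeta)\|\le\sqrt{\delta\operatorname{tr}(N\Gamma N^\top)}.$$

*Proof.* We may assume $\Gamma\neq0$. The ratio $\|\zeta\|^2/\operatorname{tr}\Gamma$ is a convex combination of squares of standard normal variables. By Jensen's inequality, $\mathbb E\exp(\|\zeta\|^2/(4\operatorname{tr}\Gamma))\le\sqrt2$. Markov's inequality gives $\Pr(E^c)\le\sqrt2e^{-\tau^2/4}\le\delta$. The remaining claims follow from the symmetry of $E$, from $\tilde\zeta\tilde\zeta^\top\preceq\zeta\zeta^\top$, and from the Cauchy–Schwarz inequality. ∎
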